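# Minimax Optimal Multi-Output Distributional Fairness via Post-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-output model is made fair at the least squared error by transporting each group's outputs to their Wasserstein barycenter. However, this characterization, given by Li et al. (2025), requires the output distributions to be known. In this paper, we determine what can be achieved from $n$ samples on $m$ groups, assuming only that the $k$-dimensional outputs are bounded. If the error may exceed the barycenter value by $\varepsilon$, the minimax out-of-sample Wasserstein unfairness is of order $(m/n)\,\varepsilon^{-\max\{1,\,k/2-1\}}$. This holds from a small constant down to $\varepsilon\asymp(m/n)^{2/\max\{k,4\}}$, with an extra logarithm in this endpoint when $k=4$. We also reach every point of the error–unfairness Pareto frontier within $(m/n)^{2/\max\{k,4\}}$, again with a logarithm when $k=4$, and we prove that no faster rate is possible at any nontrivial point. The method runs in polynomial time for fixed $k$ and needs neither densities nor regular transport maps.

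## 1 Introduction

Many models return a vector, such as class probabilities, scores for several tasks or a learned representation. Such a model satisfies *distributional parity* when this vector has the same law in every sensitive group. Every decision computed from the vector then inherits demographic parity.

The main theorem of Li et al. (2025) describes the best way to impose this property on a trained model $f^*$. If the group-wise output laws have densities, the least squared error of a fair model equals their barycenter cost $\mathcal U^*$, and optimal transport maps attain it. For finite samples, they bound the unfairness of a kernel extrapolation of the empirical maps. They do not bound its error, and they leave a convergence analysis open.

Three questions remain. (1) Can a learned rule approach both the error $\mathcal U^*$ and zero unfairness when the transport maps are irregular or do not exist? (2) How much out-of-sample fairness can be gained by accepting slightly more error? (3) How accurately can the relaxed problem, which tolerates some unfairness, be solved? Our contributions answer these questions.

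- We give a method with expected error at most $\mathcal U^*+\varepsilon$ and expected unfairness $O\big((m/n)\varepsilon^{-\max\{1,k/2-1\}}\big)$. For any fixed $\varepsilon>0$, the unfairness therefore decays as $m/n$ in every dimension.
- We prove a lower bound that matches in $n$, $m$ and $\varepsilon$. It holds even when all groups have bounded densities.
- We obtain the minimax rate for the relaxed problem at every tolerance $\alpha\in[0,1)$, up to a logarithm when $k=4$.

## 2 Related work

The barycenter characterization originates in the scalar results of Chzhen et al. (2020) and Le Gouic et al. (2020). The latter also prove consistency of a transductive plug-in estimator and ask for its rates. Chzhen & Schreuder (2022) derive the Pareto frontier, and Li et al. (2025) extend these results to vectors. The finite-sample analyses of Chzhen et al. (2020), Chzhen & Schreuder (2022) and Fukuchi (2025) concern scalar outputs. For vectors, Proposition 2 of Li et al. bounds unfairness through the squared Wasserstein distance between true and empirical laws. In the worst case, such a bound cannot go below the order $(m/n)^{2/\max\{k,4\}}$, which is the largest unfairness on our trade-off curve.

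The closest result without regularity assumptions is by Nietert & Goldfeld (2025), who learn a transport kernel between two distributions. For quadratic cost, they bound its excess root cost plus the $\mathcal W_2$ error of its output law by $\widetilde O(n^{-1/(k+4)})$. When the transport cost is of order one, this gives excess squared error $\widetilde O(n^{-1/(k+4)})$ and squared mismatch $\widetilde O(n^{-2/(k+4)})$. Their faster multivariate rates assume a Hölder continuous optimal kernel. For fixed $m$ and $k\ge5$, our method makes both corresponding quantities $O(n^{-2/k})$, and this is only one endpoint of the curve we determine.

Several of our tools come from elsewhere. Lemma 3 is the entropy argument of Chizat et al. (2020). Our sequential assignment adapts drift-plus-penalty control (Neely, 2010), started from a learned multiplier as in Huang et al. (2014), and it resembles herding (Welling, 2009). Goldfeld et al. (2020) show that Gaussian noise gives parametric Wasserstein rates. We use a noise adapted to the target, analyzed with dyadic cubes as in Fournier & Guillin (2015) and with the inequality of Peyre (2018). Inequality (12) is in the spirit of the stability bounds of Manole et al. (2024). The lower bounds use a hypercube of alternatives, as in Assouad's method.

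## 3 Preliminaries

Let $(X,S)$ be a feature vector and a sensitive attribute in $[m]$, where $m\ge2$, and let $p_s=\mathbb P(S=s)$. We assume that $Z=f^*(X,S)$ lies in $\Omega=[0,1]^k$, and we write $\mu_s$ for its law given $S=s$.

### 3.1 Error and Unfairness

A *rule* $f$ is a possibly randomized mapping of $(X,S)$ into $\mathbb R^k$. Let $\nu_{f|s}$ be its output law on group $s$ and let $\mathcal W_2$ be the Wasserstein-2 distance. As in Li et al. (2025), define
$$
\mathcal R(f)=\mathbb E\|Z-f(X,S)\|^2,\qquad
\mathcal U(f)=\min_\nu\sum_s p_s\mathcal W_2^2(\nu_{f|s},\nu),\qquad \mathcal U^*=\mathcal U(f^*).
$$
The triangle and Minkowski inequalities give, for any two rules,
$$
\sqrt{\mathcal U(f')}\le\sqrt{\mathcal U(f)}+\big(\mathbb E\|f'(X,S)-f(X,S)\|^2\big)^{1/2}.\tag{1}
$$
Theorem 1 and Proposition 1 of Li et al. state that, when the $\mu_s$ have densities,
$$
\min\{\mathcal R(f):\mathcal U(f)\le\alpha\,\mathcal U^*\}=(1-\sqrt\alpha)^2\,\mathcal U^*,\qquad\alpha\in[0,1].\tag{2}
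$$
With randomized rules, (2) needs no densities. The lower bound follows from (1). It is attained by $\sqrt\alpha Z+(1-\sqrt\alpha)Y$, where $Y$ follows a barycenter and is optimally coupled to $Z$ within each group.

### 3.2 Transport Potentials

For a finite set $A\subset\Omega$ and $g:A\to\mathbb R$, let $g^c(z)=\min_{y\in A}\{\|z-y\|^2-g(y)\}$. If $\mu$ is a law on $\Omega$ and $\rho$ has support $A$, Kantorovich duality reads
$$
\mathcal W_2^2(\mu,\rho)=\max_g\Big\{\int g^c\,d\mu+\int g\,d\rho\Big\}.\tag{3}
$$
We call a maximizer with $\int g\,d\rho=0$ a *potential for* $(\mu,\rho)$. It satisfies $g^c(z)+g(y)=\|z-y\|^2$ on the support of every optimal coupling. Hence $g(y')-g(y)\le k$ for all $y,y'\in A$, and $|g|\le k$.

### 3.3 Sampling Model

A *method* turns a dataset $D$ of $n\ge m$ independent copies of $(X,S)$ into a rule $\hat f$. Both $\mathcal R(\hat f)$ and $\mathcal U(\hat f)$ refer to a fresh individual, with $D$ held fixed. Thus $\mathbb E\,\mathcal U(\hat f)$ measures the rule that is actually deployed, and disparities cannot cancel across datasets. We write
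$$
N=\frac nm,\qquad\kappa=\max\{k,4\},\qquad
r(x)=\begin{cases}x^{-2/\kappa},&k\ne4,\\ x^{-1/2}(2+\log x),&k=4.\end{cases}
$$
The positive constants $c,C$ depend only on $k$ and may change between occurrences.

## 4 Structure of Optimal Trade-off

Our main theorem is the finite-sample form of (2) at $\alpha=0$. All proofs are in Appendix A.

**Theorem 1.**

**(a)** *For every $\varepsilon\in[N^{-2/\kappa},1]$ and every law of $(Z,S)$, the rule $\hat f$ of Algorithm 2 satisfies*
$$
\mathbb E\,\mathcal R(\hat f)\le\mathcal U^*+C\big(\varepsilon+r(N)\big),\qquad
\mathbb E\,\mathcal U(\hat f)\le \frac{C}{N}\,\varepsilon^{1-\kappa/2}.
$$

**(b)** *Let $\mathcal P_0$ be the class of problems in which $p_s=1/m$ and every $\mu_s$ has a density bounded by $2\cdot4^k$. Let $\varepsilon\ge0$ and $\varepsilon+N^{-2/\kappa}\le c$. If a method satisfies $\mathbb E\,\mathcal R(\hat f)\le\mathcal U^*+\varepsilon$ throughout $\mathcal P_0$, then*
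$$
\sup_{\mathcal P_0}\mathbb E\,\mathcal U(\hat f)\ge\frac cN\big(\varepsilon+N^{-2/\kappa}\big)^{1-\kappa/2}.
$$

Let $\mathcal M(\varepsilon)$ be the least worst-case expected unfairness among methods whose expected error is always at most $\mathcal U^*+\varepsilon$. For $Cr(N)\le\varepsilon\le c$, Theorem 1 gives
$$
\mathcal M(\varepsilon)\asymp\begin{cases}\dfrac{m}{n\,\varepsilon},&k\le4,\\[2mm] \dfrac{m}{n\,\varepsilon^{k/2-1}},&k\ge5.\end{cases}
$$

The next theorem treats the whole frontier (2).

**Theorem 2.**

**(a)** *For every $\alpha\in[0,1]$ and every law of $(Z,S)$, the rule $\hat f_\alpha$ of Algorithm 2 satisfies*
$$
\mathbb E\,\mathcal R(\hat f_\alpha)\le(1-\sqrt\alpha)^2\mathcal U^*+\varepsilon,\qquad
\mathbb E\,\mathcal U(\hat f_\alpha)\le\alpha\,\mathcal U^*+\varepsilon\tag{4}
$$
*with $\varepsilon=Cr(N)$.*

**(b)** *Let $\alpha\in[0,1)$ and $N\ge C$. If any method satisfies (4) for all laws, then $\varepsilon\ge c_{k,\alpha}N^{-2/\kappa}$, where $c_{k,\alpha}>0$ depends only on $k$ and $\alpha$.*

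**Remark:** Boundedness is needed only for the rates. Suppose that $Z$ merely has a finite second moment, and let $Z^L$ be its projection onto $[-L,L]^k$. Projection does not increase $\mathcal U^*$. Applying Theorem 1(a) to the rescaled $Z^L$ with $\varepsilon=N^{-2/\kappa}$ gives
$$
\sqrt{\mathbb E\mathcal R(\hat f)}\le\sqrt{\mathbb E\|Z-Z^L\|^2}+\sqrt{\mathcal U^*+CL^2r(N)},\qquad \mathbb E\,\mathcal U(\hat f)\le CL^2r(N).
$$
If $L\to\infty$ and $L^2r(N)\to0$, the unfairness vanishes and, by (1), the error tends to $\mathcal U^*$.

## 5 Fair Post-Processing with Finite Samples

The method has three parts. It estimates target distributions, constructs a noise that conceals small deviations from a target, and learns an assignment whose deviations on new data are small.

### 5.1 Targets from Finite Samples

Let $n_s$ be the number of observations in group $s$ and let $\hat p_s=n_s/n$. Let $\hat\mu_s$ be the empirical law of the first $\lceil n_s/2\rceil$ outputs of this group, with $\hat\mu_s=\delta_0$ if $n_s=0$. For a mesh $h=2^{1-J}$ with integer $J\ge1$, a linear program gives
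$$
\hat\nu\in\arg\min\Big\{\sum_s\hat p_s\mathcal W_2^2(\hat\mu_s,\nu):\ \operatorname{supp}\nu\subset h\mathbb Z^k\cap\Omega\Big\}.
$$
Let $\pi_s$ and $u_s$ be an optimal coupling and a potential for $(\hat\mu_s,\hat\nu)$. For $t\in[0,1/2]$, the target $\rho_s$ is the law of $tz+(1-t)y$ under $(z,y)\sim\pi_s$. We also define
$$
\Lambda_s(v)=t\max_{z\in\operatorname{supp}\hat\mu_s}\Big\{u_s^c(z)-\frac{\|z-v\|^2}{1-t}\Big\}-\text{const},
$$
with the constant chosen so that $\int\Lambda_s\,d\rho_s=0$. Since $t/(1-t)\le1$, we have $|\Lambda_s|\le k$ on $\Omega$. When $t=0$, all targets equal $\hat\nu$ and $\Lambda_s=0$.

### 5.2 Noise Adapted to a Target

A small imbalance of mass is expensive in $\mathcal W_2$ when it must cross a region of low density. We therefore place noise at the scales where the target has holes. The noise is centered, so it increases the error only by its variance. Below, $\rho\Gamma$ denotes the law obtained by applying a Markov kernel $\Gamma$ to $\rho$.

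**Lemma 1.** *Let $\rho$ have finite support $A\subset\Omega$ and let $h=2^{1-J}$. There are a kernel $\Gamma$ from $A$ to $\mathbb R^k$ and a map $\psi$ from $A$ into a Hilbert space with the following properties. Each $\Gamma(y,\cdot)$ has mean $y$, and $\int\psi\,d\rho=0$ and $\int\|\psi\|^2d\rho\le1$. Moreover, let $\sigma(y)=\int\|x-y\|^2\Gamma(y,dx)$. For every law $\rho'$ on $A$, with $\zeta=\|\int\psi\,d\rho'\|$,*
$$
\int\sigma\,d\rho'\le C(h^2+\zeta),\qquad \mathcal W_2^2(\rho'\Gamma,\rho\Gamma)\le Ch^{2-\kappa}\zeta^2.
$$

### 5.3 Post-Process Out-of-Sample Data

By Lemma 1, it suffices to match the mean of one Hilbert-valued feature. Algorithm 1 does so sequentially. Each map is fixed before the next observation is seen, so the generalization error is a martingale.

> **Algorithm 1: Feature Tracking**
>
> **Input:** a finite set $A$, a function $g$ and a feature map $\xi$ on $A$, a number $\lambda>0$, and samples $Z_1,\dots,Z_b$.
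>
> 1. Set $Q_0=0$.
> 2. For $i=1,\dots,b$, breaking ties in a fixed order, define
> $$T_i(z)=\arg\min_{y\in A}\big\{\|z-y\|^2-g(y)+2\lambda\langle Q_{i-1},\xi(y)\rangle+2\lambda\|\xi(y)\|^2\big\},$$
> and set $Q_i=Q_{i-1}+\xi(T_i(Z_i))$.
>
> **Output:** the random mapping $z\mapsto T_I(z)$, with $I$ drawn uniformly from $[b]$ at each use.

**Lemma 2.** *Let $Z_1,\dots,Z_b$ be independent with law $\mu$ on $\Omega$, and let $\rho$ have support $A\subset\Omega$. Suppose that $\int\xi\,d\rho=0$, that $\int\|\xi\|^2d\rho\le3$, and that $g/k$ is a coordinate of $\xi$. Put*
$$
\gamma=\mathcal W_2^2(\mu,\rho)-\int g^c\,d\mu,\qquad \eta^2=\frac{12+2\gamma/\lambda}{b},\qquad\bar\rho=\frac1b\sum_iT_i\#\mu.
$$
*Then*
$$
\mathbb E\Big\|\int\xi\,d\bar\rho\Big\|^2\le\eta^2,\qquad
\mathbb E\,\frac1b\sum_i\int\|z-T_i(z)\|^2d\mu\le\mathcal W_2^2(\mu,\rho)+6\lambda+k\eta.
$$

> **Algorithm 2: Post-Processing by Tracking and Smoothing**
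>
> **Input:** the dataset $D$, and either $\varepsilon$ (for $\hat f$) or $\alpha$ (for $\hat f_\alpha$).
>
> 1. For $\hat f$, take $t=0$ and $h^2\le\varepsilon<4h^2$. For $\hat f_\alpha$, take $t=\min\{\sqrt\alpha,1/2\}$ and $h^2\le N^{-2/\kappa}<4h^2$.
> 2. Compute $\rho_s$, $\Lambda_s$, a potential $g_s$ for $(\hat\mu_s,\rho_s)$, and the pair $(\Gamma_s,\psi_s)$ of Lemma 1 for $\rho_s$.
> 3. Run Algorithm 1 on the remaining $\lfloor n_s/2\rfloor$ outputs of group $s$, with $A=\operatorname{supp}\rho_s$, $g=g_s$, $\xi_s=(\psi_s,g_s/k,\Lambda_s/k)$ and $\lambda_s=r(n_s+1)$.
> 4. For a new output $z$ in group $s$, let $V$ be its image under this random mapping. If $n_s\le1$, draw $V\sim\rho_s$ instead.
>
> **Output:** $\hat f$ is the projection onto $\Omega$ of a draw from $\Gamma_s(V,\cdot)$. The relaxed rule is $\hat f_\alpha=\beta z+(1-\beta)V$, where $\beta=\max\{0,2\sqrt\alpha-1\}$.

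The grid has at most $CN$ points, so all linear programs have polynomial size. Algorithm 1 uses only inner products of features. In the construction of Section A.1, these are integrals of piecewise polynomials over polynomially many boxes. The method therefore runs in polynomial time for fixed $k$.

## 6 Conclusion and Discussion

We have turned the barycenter characterization of fair multi-output prediction into a finite-sample statement with matching upper and lower bounds. It identifies how excess error trades against out-of-sample unfairness, and how fast the Pareto frontier can be approached.

The work has limitations. For $k=4$, the upper and lower bounds of Theorem 2 differ by a logarithm, and $\mathcal M(\varepsilon)$ is determined only for $\varepsilon\ge CN^{-1/2}\log N$. The rules are randomized, and the rates require bounded outputs. The constants grow exponentially with $k$, and we have not evaluated the method numerically.

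**Broader Impact Statement.** Randomization can give different outputs to identical individuals. This should be weighed against the gain in group fairness before deployment.

## A Proofs

We start with two known results. For laws on $\Omega$, let $e(\mu,\mu')=\sup|\int g^c\,d(\mu-\mu')|$, where the supremum is over all finite $A\subset\Omega$ and all $g:A\to\mathbb R$. Each $g^c$ has oscillation at most $k$, so $e\le k$. By (3),
$$
|\mathcal W_2^2(\mu,\rho)-\mathcal W_2^2(\mu',\rho)|\le e(\mu,\mu')\quad\text{for every finitely supported $\rho$ on }\Omega.\tag{5}
$$

**Lemma 3** (Chizat et al., 2020, proof of Theorem 2). *If $\hat\mu$ is the empirical law of $a\ge1$ independent samples from $\mu$, then $\mathbb E\,e(\mu,\hat\mu)\le Cr(a)$.*

Indeed, $\|z\|^2-g^c(z)$ is convex and $2\sqrt k$-Lipschitz. Modulo constants, such functions have sup-norm metric entropy at most $Cu^{-k/2}$ at scale $u$ (Bronshtein, 1976). Dudley's bound gives $C\inf_{\tau>0}\{\tau+a^{-1/2}\int_\tau^{2k}u^{-k/4}du\}\le Cr(a)$, and the term $\|z\|^2$ adds $Ca^{-1/2}$.

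**Lemma 4** (Peyre, 2018). *Let $G,G'$ be compactly supported probability densities on $\mathbb R^k$. Suppose that $G'-G=\operatorname{div}\Phi$ in distributions and that $\Phi=0$ where $G=0$. Then $\mathcal W_2^2(G,G')\le4\int_{G>0}\|\Phi\|^2/G$.*

This is the Benamou–Brenier length bound for the path $G_u=(1-u)G+uG'$ with velocity $-\Phi/G_u$, using $G_u\ge(1-u)G$ and $\int_0^1(1-u)^{-1/2}du=2$.

### A.1 Proof of Lemma 1

If $k<4$, embed $\Omega$ in $[0,1]^4$, apply the lemma there, and project the kernel back. Projection preserves the mean and increases neither variances nor $\mathcal W_2$. We therefore assume $k=\kappa\ge4$.

**Step 1: uneven cubes.** For $0\le j\le J$, partition $I_0=[0,2)^k$ into half-open dyadic cubes of side $\ell_j=2^{1-j}$, so that $\ell_J=h$. Let $I_j(x)$ be the level-$j$ cube containing $x$. For a level-$j$ cube $I$, put
$$
\omega(I)=\sqrt{2^{jk}\rho(I)},\qquad H(I)=\sqrt{2^{-jk}\rho(I)}.
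$$
Call $I$ *uneven* if $j<J$ and some child $I'$ has $\rho(I')<2^{-k-1}\rho(I)$. If $\rho(I)>0$ and $q_{I'}=\rho(I')/\rho(I)$, summing over the children gives
$$
\sum_{I'}H(I')=H(I)\Big(1-\tfrac12\sum_{I'}\big(\sqrt{q_{I'}}-2^{-k/2}\big)^2\Big).
$$
This is at most $H(I)$, and it is at most $(1-c)H(I)$ when $I$ is uneven. Telescoping from $H(I_0)=1$ yields
$$
\sum_{I\text{ uneven}}H(I)\le C.\tag{6}
$$

**Step 2: the kernel.** For $y\in A$ and $j<J$, set
$$
w_j(y)=\frac{(h/\ell_j)^2}{\max\{1,\omega(I_j(y))\}}\,\mathbf 1\{I_j(y)\text{ uneven}\}.
$$
Set $w_J(y)=1-\sum_{j<J}w_j(y)$, which is at least $2/3$. Let $B_j(y)=y+[-\ell_j,\ell_j]^k\supset I_j(y)$, and write $\mathsf u_B$ for the uniform density on a set $B$. Define $\Gamma(y,\cdot)$ by the density
$$
G_y=\sum_{j=0}^Jw_j(y)\,\mathsf u_{B_j(y)},\qquad\text{and let }G=\sum_y\rho(y)G_y.
$$
The mean of $G_y$ is $y$, and $\sigma(y)=\frac k3\sum_jw_j(y)\ell_j^2\le2k$. Since $\rho(I)/\omega(I)=H(I)$, (6) gives
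$$
\bar\sigma:=\int\sigma\,d\rho\le\frac k3h^2\Big(1+\sum_{I\text{ uneven}}H(I)\Big)\le Ch^2.\tag{7}
$$

**Step 3: vector fields.** Let $P=\prod_iP_i\subset B=\prod_iB_i$ be cubes. Let $F_{P_i},F_{B_i}$ be the distribution functions of the uniform laws on their sides. Define the field $\phi_{P,B}$ by its coordinates
$$
\big(F_{B_i}-F_{P_i}\big)(x_i)\prod_{l<i}\mathsf u_{P_l}(x_l)\prod_{l>i}\mathsf u_{B_l}(x_l),\qquad i=1,\dots,k.
$$
It vanishes outside $B$, and its norm is at most $\sqrt k\,\operatorname{side}(P)^{1-k}$. Its divergence telescopes to $\mathsf u_B-\mathsf u_P$. Put $\Phi_y=\Phi'_y-\Phi''_y$, where
$$
\Phi'_y=\sum_jw_j(y)\,\phi_{I_j(y),B_j(y)},\qquad
\Phi''_y=\sum_jw_j(y)\sum_{i<j}\phi_{I_{i+1}(y),I_i(y)}.
$$
Telescoping again gives $\operatorname{div}\Phi_y=G_y-\mathsf u_{I_0}$.

**Step 4: their energy.** By Jensen's inequality,
$$
\|\Phi'_y\|^2\le k\sum_jw_j(y)\ell_j^{2-2k}\mathbf 1_{B_j(y)}\le k2^kh^{2-k}G_y.
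$$
The field $\Phi''_y$ vanishes outside $I_0$. For $x\in I_0$, its norm is at most $\sqrt k\sum_{i<J}\ell_{i+1}^{1-k}\mathbf 1\{y\in I_i(x)\}$. This geometric sum is at most twice its largest term. Hence
$$
\sum_y\rho(y)\|\Phi''_y(x)\|^2\le C\sum_{j=0}^Ja_j,\qquad a_j:=\ell_j^{2-2k}\rho(I_j(x)).
$$
Let $\mathcal J$ consist of $J$ and the levels at which $I_j(x)$ is uneven. For $j\notin\mathcal J$ we have $a_{j+1}\ge2^{2k-2}2^{-k-1}a_j\ge2a_j$, because $k\ge4$. It follows that $\sum_ja_j\le2\sum_{j\in\mathcal J}a_j$.

Define $L(x)=1+\sum_{I\text{ uneven}}\omega(I)\mathbf 1_I(x)$. For $j\in\mathcal J$ and $y\in A\cap I_j(x)$, we have $x\in B_j(y)$ and $w_j(y)\ge\frac23(h/\ell_j)^2/L(x)$. Therefore
$$
G(x)\ge\frac{ch^2}{L(x)}\sum_{j\in\mathcal J}\ell_j^{k-4}a_j\ge\frac{ch^{k-2}}{L(x)}\sum_{j\in\mathcal J}a_j.
$$
Combining these bounds, $\sum_y\rho(y)\|\Phi_y\|^2\le Ch^{2-k}LG$ on $\mathbb R^k$. In particular, each $\Phi_y$ vanishes where $G=0$.

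Let $\mathcal H$ be the Hilbert space of fields with squared norm $\int_{G>0}\|\Phi\|^2/G$. The density $G$ is supported in $[-2,3]^k$, and $\omega(I)\operatorname{vol}(I)=2^kH(I)$. So (6) gives $\int_{G>0}L\le C$, and
$$
E^2:=1+\sum_y\rho(y)\|\Phi_y\|_{\mathcal H}^2\le Ch^{2-k}.
$$

**Step 5: the feature.** With $\bar\Phi=\sum_y\rho(y)\Phi_y$, define
$$
\psi(y)=\frac1{\sqrt2}\Big(\frac{\Phi_y-\bar\Phi}{E},\ \frac{\sigma(y)-\bar\sigma}{2k}\Big)\in\mathcal H\oplus\mathbb R.
$$
Then $\int\psi\,d\rho=0$ and $\int\|\psi\|^2d\rho\le1$. The second coordinate and (7) give the variance bound. The densities of $\rho'\Gamma$ and $\rho\Gamma$ differ by the divergence of $\sum_y\rho'(y)(\Phi_y-\bar\Phi)$, whose $\mathcal H$-norm is at most $\sqrt2E\zeta$. Lemma 4 completes the proof. ∎

### A.2 Proof of Lemma 2

Let $d(z,y)=\|z-y\|^2-g(y)-g^c(z)\ge0$. Since $\int g\,d\rho=0$, the integral of $d$ under an optimal coupling $\pi$ of $\mu$ and $\rho$ equals $\gamma$. Write $d_i=d(Z_i,T_i(Z_i))$ and $\xi_i=\xi(T_i(Z_i))$, and let $\mathbb E_{i-1}$ denote conditioning on $Z_1,\dots,Z_{i-1}$.

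The map $T_i$ minimizes its objective pointwise. Comparing with $(z,y)\sim\pi$ gives
$$
\mathbb E_{i-1}\big[d_i+2\lambda\langle Q_{i-1},\xi_i\rangle+2\lambda\|\xi_i\|^2\big]\le\gamma+6\lambda.
$$
Sum over $i$ and use $\|Q_i\|^2-\|Q_{i-1}\|^2=2\langle Q_{i-1},\xi_i\rangle+\|\xi_i\|^2$ to obtain
$$
\sum_i\mathbb Ed_i+\lambda\mathbb E\|Q_b\|^2+\lambda\sum_i\mathbb E\|\xi_i\|^2\le b(\gamma+6\lambda).\tag{8}
$$
Now $b\int\xi\,d\bar\rho=Q_b-\sum_i(\xi_i-\mathbb E_{i-1}\xi_i)$. By orthogonality of martingale increments and (8),
$$
b^2\,\mathbb E\Big\|\int\xi\,d\bar\rho\Big\|^2\le2\mathbb E\|Q_b\|^2+2\sum_i\mathbb E\|\xi_i\|^2\le b^2\eta^2.
$$
The expected cost equals $b^{-1}\sum_i\mathbb Ed_i+\int g^c\,d\mu+\mathbb E\int g\,d\bar\rho$. These three terms are at most $\gamma+6\lambda$, $\mathcal W_2^2(\mu,\rho)-\gamma$ and $k\eta$, respectively. ∎

### A.3 Proof of Theorem 1(a) and Theorem 2(a)

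**Common estimates.** Let $e_s=e(\mu_s,\hat\mu_s)$ and $\widehat{\mathcal U}=\sum_sp_s\mathcal W_2^2(\hat\mu_s,\hat\nu)$. Let $\bar\rho_s$ be the law of $V$ on group $s$ given $D$, and let $\zeta_s=\|\int\xi_s\,d\bar\rho_s\|$.

On $[1,\infty)$, the function $r$ decreases, $xr(x)$ increases, and $r(x)\ge x^{-1/2}$. Hence $r(x)\le r(x')(1+x'/x)$. Lemma 3, together with $e_s\le k$ when $n_s=0$, then shows that the mean of $e_s$ given the group labels is at most $C\lambda_s$. Since $n_s$ is binomial, $\mathbb E[p_s/(n_s+1)]\le1/(n+1)$. Consequently,
$$
\mathbb E\sum_s\frac{p_s}{n_s+1}\le\frac1N,\qquad\mathbb E\sum_sp_s\lambda_s\le2r(N).\tag{9}
$$

Take a barycenter of the $\mu_s$. By projection, it may be assumed to lie on $\Omega$. Round each coordinate randomly to a neighboring grid value, without bias. This gives a law $\nu_h$ on the grid with $\sum_sp_s\mathcal W_2^2(\mu_s,\nu_h)\le\mathcal U^*+kh^2/4$. Comparing $\hat\nu$ with $\nu_h$ and using (5),
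$$
\widehat{\mathcal U}\le\mathcal U^*+kh^2/4+\sum_sp_se_s+2k\|p-\hat p\|_1.
$$
As $\mathbb E\|p-\hat p\|_1\le\sum_s\sqrt{p_s/n}\le N^{-1/2}$, we obtain
$$
\mathbb E\,\widehat{\mathcal U}\le\mathcal U^*+C\big(h^2+r(N)\big).\tag{10}
$$

Condition on the labels and on the first half of every group. If $n_s\ge2$, Lemma 2 applies with $b\ge(n_s+1)/4$. Its gap satisfies $\gamma\le2e_s$, because
$$
\mathcal W_2^2(\mu_s,\rho_s)\le\mathcal W_2^2(\hat\mu_s,\rho_s)+e_s=\int g_s^c\,d\hat\mu_s+e_s\le\int g_s^c\,d\mu_s+2e_s.
$$
Given only the labels, $\eta^2$ therefore has mean at most $C/(n_s+1)$, and $\eta$ has mean at most $C\lambda_s$. Also $\mathcal W_2^2(\hat\mu_s,\rho_s)\le(1-t)^2\mathcal W_2^2(\hat\mu_s,\hat\nu)$ by the definition of $\rho_s$. If $n_s\le1$, then $\zeta_s=0$ and the cost on group $s$ is at most $k\le C\lambda_s$. Summing over groups with (9),
$$
\mathbb E\sum_sp_s\zeta_s^2\le\frac CN,\qquad\mathbb E\,\mathcal R(V)\le(1-t)^2\,\mathbb E\,\widehat{\mathcal U}+Cr(N).\tag{11}
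$$
In particular, $\mathbb E\sum_sp_s\zeta_s\le CN^{-1/2}$.

**Proof of Theorem 1(a).** Here $t=0$, so all groups share the target $\hat\nu$ and the kernel $\Gamma$. The noise is centered given $(Z,V)$, and projection onto $\Omega$ is $1$-Lipschitz and fixes $Z$. Lemma 1 gives
$$
\mathcal R(\hat f)\le\mathcal R(V)+C\sum_sp_s(h^2+\zeta_s),\qquad
\mathcal U(\hat f)\le\sum_sp_s\mathcal W_2^2(\bar\rho_s\Gamma,\hat\nu\Gamma)\le Ch^{2-\kappa}\sum_sp_s\zeta_s^2.
$$
Take expectations and apply (10), (11) and $h^2\asymp\varepsilon$. ∎

**Proof of Theorem 2(a).** Let $(z,y)\in\operatorname{supp}\pi_s$ and $v=tz+(1-t)y$, with $t>0$. For every $z'$,
$$
u_s^c(z')+u_s(y)\le\|z'-y\|^2\le\frac{\|z'-v\|^2}{1-t}+\frac{\|v-y\|^2}{t},
$$
with equality throughout at $z'=z$. So $z$ attains the maximum that defines $\Lambda_s(v)$. Since $t(z-v)/(1-t)=v-y$ and $t\le1/2$, every $v'$ satisfies
$$
\Lambda_s(v')-\Lambda_s(v)\ge\frac t{1-t}\big(\|z-v\|^2-\|z-v'\|^2\big)\ge2\langle v-y,v'-v\rangle-\|v'-v\|^2.
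$$
It follows that $\|v'-y\|^2\le\|v-y\|^2+\Lambda_s(v')-\Lambda_s(v)+2\|v'-v\|^2$, which is also true for $t=0$. Couple $v'\sim\bar\rho_s$ optimally with $v\sim\rho_s$ and integrate:
$$
\mathcal W_2^2(\bar\rho_s,\hat\nu)\le t^2\mathcal W_2^2(\hat\mu_s,\hat\nu)+k\zeta_s+2\mathcal W_2^2(\bar\rho_s,\rho_s).\tag{12}
$$
By Lemma 1 and the triangle inequality through $\bar\rho_s\Gamma_s$ and $\rho_s\Gamma_s$,
$$
\mathcal W_2^2(\bar\rho_s,\rho_s)\le C(h^2+\zeta_s+h^{2-\kappa}\zeta_s^2).
$$
Since $h^2\asymp N^{-2/\kappa}$, (10)–(12) give
$$
\mathbb E\,\mathcal R(V)\le(1-t)^2\mathcal U^*+Cr(N),\qquad\mathbb E\,\mathcal U(V)\le t^2\mathcal U^*+Cr(N).
$$
This proves the claim for $\sqrt\alpha\le1/2$. Otherwise $t=1/2$, and both bounds equal $\mathcal U^*/4+Cr(N)$. We have $\mathcal R(\hat f_\alpha)=(1-\beta)^2\mathcal R(V)$, and (1) gives $\sqrt{\mathcal U(\hat f_\alpha)}\le\sqrt{\mathcal U(V)}+\beta\sqrt{\mathcal R(V)}$. Since $1-\beta=2(1-\sqrt\alpha)$ and $1+\beta=2\sqrt\alpha$, Minkowski's inequality yields (4). ∎

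### A.4 Proof of Theorem 1(b)

**Construction.** Take $f^*(x,s)=x$ and $p_s=1/m$, so that a rule is a family of kernels $K_s$. Any randomness used in training is included in $D$.

For an integer $q\ge1$, tile $\Omega$ by cells of side $\ell=1/(2q)$. Group them into $M=\ell^{-k}/2$ pairs that share a face. The *core* of a cell is the set of points within sup-distance $\ell/8$ of its center. Its *bump* equals $1$ up to sup-distance $\ell/4$ from the center, equals $0$ beyond $\ell/2$, and is linear in this distance in between. Let $\varphi_i$ be the difference of the two bumps of pair $i$, and let $\mu_0$ be uniform on the union of the cores. For $a\le1/2$ and independent uniform signs $\theta_{si}$, set
$$
\mu_s=\Big(1+a\sum_{i=1}^M\theta_{si}\varphi_i\Big)\mu_0.\tag{13}
$$
These problems belong to $\mathcal P_0$. From now on, $\mathbb E$ also averages over $\theta$.

Each factor of the likelihood involves a single sign, so the signs are independent given $D$. Flipping one sign changes the law of $D$ by a Kullback–Leibler divergence of $(N/M)\,a\log\frac{1+a}{1-a}\le4a^2N/M$. By Pinsker's inequality and convexity, the laws $P_\pm$ of $D$ given $\theta_{si}=\pm1$ satisfy
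$$
\mathrm{TV}(P_+,P_-)\le\tau:=a\sqrt{2N/M}.\tag{14}
$$

Choose $a=\frac14\sqrt{M/N}$, put $\bar R=\varepsilon+a\ell^2$, and suppose for now that
$$
\bar R\le2^{-10}\ell^2.\tag{15}
$$
This ensures $a\le1/2$. Translating a total mass $a/2$ by the distance $\ell$ turns $\mu_s$ into $\mu_0$. Hence $\mathcal U^*\le a\ell^2$ and $\mathbb E\mathcal R(\hat f)\le\bar R$. Write $\nu_s$ and $R_s$ for the output law and the error on group $s$, and let $\delta=\mathbb E\,\mathcal U(\hat f)$.

**A test function separates the outputs.** Define
$$
F_s=\sum_i\big(\theta_{si}-\mathbb E[\theta_{si}\mid D]\big)\varphi_i,\qquad v_{si}=\operatorname{Var}(\theta_{si}\mid D)\le1.
$$
Identifying $P_\pm$ with their densities, (14) gives
$$
\mathbb Ev_{si}=\int\frac{2P_+P_-}{P_++P_-}\ge\int\min\{P_+,P_-\}\ge\frac12.
$$
Read $s+1$ modulo $m$. Conditional independence gives $\mathbb E[\int F_s\,d\nu_{s+1}\mid D]=0$ and
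$$
\mathbb E\Big[\int F_s\,d\nu_s\,\Big|\,D\Big]=a\sum_iv_{si}\iint\varphi_i(z)\varphi_i(y)\,K_s(z,dy)\,\mu_0(dz).
$$
Let $z$ lie in a core of pair $i$. The product $\varphi_i(z)\varphi_i(y)$ equals $1$ when $\|y-z\|\le\ell/8$, and it is always at least $-1$. It is therefore at least $1-128\|y-z\|^2/\ell^2$. Each pair has $\mu_0$-mass $1/M$, and $\mu_0\le2\mu_s$. Thus
$$
\frac1m\sum_s\mathbb E\int F_s\,d(\nu_s-\nu_{s+1})\ge a\Big(\frac12-\frac{256\bar R}{\ell^2}\Big)\ge\frac a4.\tag{16}
$$

**Separation forces unfairness.** The function $F_s$ is $8/\ell$-Lipschitz and is constant on the $\ell/8$-neighborhood of each core. For $z$ in a core and any $y,y'$, this implies
$$
|F_s(y)-F_s(y')|\le64\ell^{-2}\|y-y'\|\big(\|y-y'\|+\|y-z\|\big).
$$
Indeed, the left side vanishes if the last factor is at most $\ell/8$, and the Lipschitz bound applies otherwise. Let $(z,y)$ follow $\mu_s(dz)K_s(z,dy)$, and couple $y'\sim\nu_{s+1}$ optimally with $y$. With $W_s=\mathcal W_2(\nu_s,\nu_{s+1})$, the Cauchy–Schwarz inequality gives
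$$
\int F_s\,d(\nu_s-\nu_{s+1})\le64\ell^{-2}\big(W_s^2+W_s\sqrt{R_s}\big).
$$
By the triangle inequality through a barycenter, $m^{-1}\sum_sW_s^2\le4\,\mathcal U(\hat f)$. With (16), this gives $a\ell^2/256\le4\delta+2\sqrt{\delta\bar R}$. If $\delta\le\bar R$, the right side is at most $6\sqrt{\delta\bar R}$. If $\delta>\bar R$, then $\delta\bar R\ge a^2\ell^4$ directly. In both cases,
$$
\delta\ge\frac{c\,a^2\ell^4}{\bar R},\qquad\text{where }a^2=\frac{\ell^{-k}}{32N}.
$$

**Choice of scale.** Let $\varepsilon'=\varepsilon+N^{-2/\kappa}$, which is small by assumption. If $k\le4$, take $\ell=1/2$. Then $\bar R\le\varepsilon'$, so (15) holds and $\delta\ge c/(N\varepsilon')$.

If $k\ge5$, choose $q$ so that $64\sqrt{\varepsilon'}\le\ell\le128\sqrt{\varepsilon'}$. Then $\varepsilon\le2^{-12}\ell^2$ and $a^2\le64^{-k}$, so (15) holds. This gives $\delta\ge ca^2\ell^2\ge c(\varepsilon')^{1-k/2}/N$.

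The supremum over $\mathcal P_0$ is at least the average $\delta$. ∎

### A.5 Proof of Theorem 2(b)

The case $\alpha=0$ follows from Theorem 1(b). Let $t=\sqrt\alpha\in(0,1)$. We use (13) with $\mu_0$ now uniform on the $2M$ cell centers, with $M\le N$, and with
$$
a=\frac{(1-t)^2}{300}\sqrt{M/N}.
$$
Inequality (14) still holds, and $6\tau\le(1-t)^2/32$. Call a center $x$ *heavy* for group $s$ if $\mu_s(x)=(1+a)/(2M)$, and let $\chi_s(x)$ be the indicator of this event. We write $\operatorname{avg}$ for a uniform average over group indices, and $\mathbf E$ for expectation under a coupling, with $(\theta,D)$ fixed.

**The barycenter cost.** By the multimarginal formulation (Agueh & Carlier, 2011), $\mathcal U^*$ is the minimum of $\frac12\operatorname{avg}_{s,s'}\mathbf E\|Z_s-Z_{s'}\|^2$ over couplings with $Z_s\sim\mu_s$. Distinct centers are at least $\ell$ apart. So in every coupling,
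$$
\Xi_{ss'}(x):=\mathbf E\big[\|Z_s-Z_{s'}\|^2;\,Z_s=x\big]-\ell^2\big(\mu_s(x)-\mu_{s'}(x)\big)_+\ge0.
$$
All these terms vanish under the following coupling. Choose a pair of cells uniformly. With probability $1-a$, all groups take the same uniformly chosen center of the pair. Otherwise each group takes its heavy center. Hence
$$
\mathcal U^*=\frac{\ell^2}2\operatorname{avg}_{s,s'}\mathrm{TV}(\mu_s,\mu_{s'}),\qquad\mathbb E\,\mathcal U^*=\frac{a\ell^2}4\Big(1-\frac1m\Big)\ge\frac{a\ell^2}8.
$$
Write $\mathcal R,\mathcal U$ for the error and unfairness of a learned rule satisfying (4). By (1), Minkowski's inequality and (4), we have $(1-t)\sqrt{\mathbb E\,\mathcal U^*}\le\sqrt{\mathbb E\mathcal R}+\sqrt\varepsilon$. Therefore
$$
\mathbb E\mathcal R\ge(1-t)^2a\ell^2/16-\varepsilon.\tag{17}
$$

**A rule near the frontier moves mainly heavy points.** Put $\mathcal G=\mathcal R/(1-t)+\mathcal U/t-\mathcal U^*$. By (4), $\mathbb E\mathcal G\le\varepsilon/(t(1-t))$.

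Fix $(\theta,D)$, and let $Y$ follow a barycenter of the output laws. By gluing, construct pairs $(Z_s,V_s)$ with law $\mu_s(dz)K_s(z,dv)$ such that each $(V_s,Y)$ is an optimal coupling. Let $\bar Z=\operatorname{avg}_sZ_s$ and $\Delta_s=V_s-tZ_s-(1-t)Y$. We have the identities
$$
\frac{\|Z_s-V_s\|^2}{1-t}+\frac{\|V_s-Y\|^2}t=\|Z_s-Y\|^2+\frac{\|\Delta_s\|^2}{t(1-t)},
$$
$$
\operatorname{avg}_s\|Z_s-Y\|^2=\tfrac12\operatorname{avg}_{s,s'}\|Z_s-Z_{s'}\|^2+\|\bar Z-Y\|^2.
$$
Together they give
$$
\mathcal G=\tfrac12\operatorname{avg}_{s,s'}\sum_x\Xi_{ss'}(x)+\mathbf E\|\bar Z-Y\|^2+\frac{\operatorname{avg}_s\mathbf E\|\Delta_s\|^2}{t(1-t)}.
$$
Let $d_s(x)=\int\|v-x\|^2K_s(x,dv)$, which is a function of $D$ alone. Since $Z_s-V_s=(1-t)(Z_s-\bar Z)+(1-t)(\bar Z-Y)-\Delta_s$,
$$
\mu_s(x)d_s(x)\le3\,\mathbf E\big[\operatorname{avg}_{s'}\|Z_s-Z_{s'}\|^2+\|\bar Z-Y\|^2+\|\Delta_s\|^2;\,Z_s=x\big].
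$$
Also $(\mu_s(x)-\mu_{s'}(x))_+\le2a\mu_s(x)\chi_s(x)$. With $b=6a\ell^2$, we conclude that
$$
\operatorname{avg}_s\sum_x\mu_s(x)\big(d_s(x)-b\chi_s(x)\big)_+\le6\mathcal G.\tag{18}
$$

**The data cannot identify the heavy points.** Let $\tilde d_s=\min\{d_s,b\}$. Since $d_s=(d_s-b\chi_s)_++\chi_s\tilde d_s$, (18) gives
$$
\mathcal R\le6\mathcal G+\frac{1+a}{2M}\operatorname{avg}_s\sum_x\chi_s(x)\tilde d_s(x).
$$
The indicator $\chi_s(x)$ is determined by one sign. So (14) implies
$$
\mathbb E[\chi_s(x)\tilde d_s(x)]\le\mathbb E[(1-\chi_s(x))\tilde d_s(x)]+b\tau/2.
$$
Since $a\le1/2$, we also have $\frac{1+a}{2M}(1-\chi_s)\tilde d_s\le3\mu_s\,(d_s-b\chi_s)_+$ at every center. Applying (18) once more,
$$
\mathbb E\mathcal R\le24\,\mathbb E\mathcal G+b\tau\le\frac{24\,\varepsilon}{t(1-t)}+\frac{(1-t)^2a\ell^2}{32}.
$$
Comparison with (17) gives $\varepsilon\ge c\,t(1-t)^5\ell^2\sqrt{M/N}$.

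Finally, take $q=1$ if $k\le4$, and $q=\lfloor N^{1/k}/2\rfloor$ if $k\ge5$. For $N\ge2^k$, both choices satisfy $M\le N$ and $\ell^2\sqrt{M/N}\ge cN^{-2/\kappa}$. ∎
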